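# Hedged Shortcuts: How Fast Can Invariance Be Learned with Linear Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

When environment labels are missing, auxiliary information can be used to infer environments and to penalize features that are unstable across them. The ZIN framework of Lin, Zhu, Tan and Cui provably selects the invariant features in this way with a finite penalty weight. For learned linear features, its guarantee requires the penalty to be exactly zero. We show that this guarantee has no efficient quantitative version. We construct a well-conditioned Gaussian model with $d$ features, two of them invariant, that satisfies its hypotheses. Feature selection is exact there with weight $\lambda=O(d^4)$. Linear feature learning has error at least $\frac1{16}\lambda^{-1/(2^{d-1}-1)}$, however many environments are inferred. Near this model, every learner needs doubly exponentially many samples to reach constant accuracy. We then prove convergence guarantees showing that the exponent is the worst possible in this setting up to a factor of about four. Finally, we identify a case in which one extra penalty term improves the exponent from $2^{-\Theta(d)}$ to order $1/d$.

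## 1 Introduction

Predictors trained on heterogeneous data tend to exploit correlations that break at test time. Invariant learning keeps only the features whose relation to the label is the same in all environments [1, 2]. Because environment labels are often unavailable, Lin et al. [3] propose ZIN, in which an adversary builds environments from an auxiliary variable $Z$. The learner minimizes the risk plus $\lambda$ times the invariance penalty of the adversary's partition.

ZIN comes with two kinds of guarantee. If the feature extractor is a mask, a finite $\lambda$ suffices and some approximation error is tolerated [3, Theorems 2 and 3]. If it is a linear map, the invariant predictor is identified under *linear general position*, but only for the constrained problem with zero penalty [3, Proposition 3]. Lin et al. explain the obstacle: a linear map can take in an arbitrarily small amount of a spurious feature, and the effect of this is hard to quantify [3, Appendix A.2]. This leaves open how large $\lambda$ and the sample must be.

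We show that both may have to be doubly exponential in the dimension. The instability caused by one spurious feature can be cancelled by a much smaller amount of a second, and the cancellation can be repeated. Section 4 turns this into lower bounds under the hypotheses of [3, Proposition 3], first for ZIN (Theorem 1) and then for arbitrary learners (Theorem 2). With ten features, bringing the spurious coefficients below $1/32$ in norm can require $\lambda>10^{153}$.

Section 5 gives the converse. Under the same hypotheses, penalized ZIN converges at a polynomial rate, already with two inferred environments. For general position of degree two, the worst-case exponent is $2^{-d+O(\log d)}$.

## 2 Related Work

Linear general position was introduced by Arjovsky et al. [2] to prove exact identification for IRM. Ahuja et al. [4] relax the IRM constraint by a slack $\epsilon$ and obtain error $O(\sqrt\epsilon)$ under non-degeneracy assumptions on the environments. Zhou et al. [5] derive parametric minimax rates, assuming that the invariance gap has quadratic curvature. Our results show that general position alone supplies neither such curvature nor usable constants.

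Several other limitations are known. Rosenfeld et al. [6] show that linear IRM fails with too few environments, and they construct a nonlinear predictor with exponentially small penalty. Kamath et al. [7] exhibit failures of the IRMv1 relaxation and sensitivity to sampling. Gu et al. [8] prove computational hardness. Our examples are linear and exactly identifiable, and our bounds allow unlimited computation.

Repeated squaring is a classical source of extreme Łojasiewicz exponents and error bounds [9, 10], and algebraic degeneracy is known to slow estimation in mixture models [11]. What is new here is its realization inside the invariance equations while general position holds. The extra penalty in Section 5 follows the risk-equalization idea of Krueger et al. [12].

## 3 Preliminaries

We use the linear model of [2] and [3, Appendix A.2]:
$$Y=\beta\cdot X_v+\epsilon,\qquad \mathbb E[\epsilon\mid X_v,Z]=0,\qquad X=W[X_v;X_s]\in\mathbb R^d,\qquad X_v=\tilde WX\in\mathbb R^{d_v}. \tag{1}$$
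The second equation is the invariance preserving condition of [3] for squared loss. The invariant predictor is $w^*=\tilde W^\top\beta$. We assume finite second moments, $\beta\ne0$, $\operatorname{rank}\tilde W=d_v$ and $\mathbb E[XX^\top]\succ0$. In our examples, $\epsilon$ and $X_v$ are independent given $Z$.

Let $R(w)=\mathbb E(Y-w\cdot X)^2$. For a value or set of values $C$ of $Z$, let $R_C$ be the conditional risk, and put
$$\Sigma_C=\mathbb E[XX^\top\mid C],\qquad g_C(w)=\mathbb E[X(Y-w\cdot X)\mid C].$$

An extractor $\Phi\in\mathbb R^{d\times d}$ and a linear head $\omega$ enter ZIN's objective only through the row space $U$ of $\Phi$ and the predictor $w=\Phi^\top\omega\in U$. An environment-specific head replaces $w$ by $w+\varphi$ with $\varphi\in U$. Hence ZIN's penalty is
$$\mathrm{Pen}(U,w)=\sup_\rho\sum_{k=1}^K\max_{\varphi\in U}\mathbb E\Big[\rho^{(k)}(Z)\big(2\varphi\cdot g_Z(w)-\varphi^\top\Sigma_Z\varphi\big)\Big],$$
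where $\rho$ ranges over soft assignments to $K$ environments. All our results hold for every $K\ge2$. The *penalized problem* is
$$\min_{U,\ w\in U}\ R(w)+\lambda\,\mathrm{Pen}(U,w). \tag{2}$$
The *constrained problem* minimizes $R(w)$ subject to $\mathrm{Pen}(U,w)=0$. We call $\dim U$ the rank.

**Condition GP($r$) (Linear General Position of Degree $r$).** The range of $Z$ has a partition into $N>d-r+d/r$ cells of positive probability such that, for all $w\ne w^*$, the space
$$\mathcal N(w)=\{\varphi:\ \varphi\cdot g_k(w)=0\text{ for every cell }k\}$$
has dimension less than $r$.

Since $g_k(w^*+x)=\mathbb E[X\epsilon\mid k]-\Sigma_kx$, this is the hypothesis of [3, Proposition 3]. It implies that every rank-$r$ pair with zero penalty has $w=w^*$.

## 4 Impossibility Result

Does general position give a useful guarantee for Problem (2)? The following example shows what can go wrong.

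**Example.** Let a prediction $V$ use the correct invariant coefficients and put weights $y_1,\dots,y_m$ on spurious features $S_1,\dots,S_m$. An environment exposes $V$ by moving $\mathbb E[V(Y-V)]$ away from zero. Raising $\mathrm{Var}(S_j)$ by $\eta$ changes this quantity by $-\eta y_j^2$. Raising $\mathrm{Cov}(S_{j+1},\epsilon)$ by $\eta$ changes it by $\eta y_{j+1}$. If an environment does both, the changes cancel when $y_{j+1}=y_j^2$, so $S_{j+1}$ *hedges* $S_j$.

The last feature has no hedge. Exact invariance therefore forces $y_m=0$, and then $y=0$. Yet the weights $(t,t^2,t^4,\dots)$ violate invariance by only $t^{2^m}$.

General position constrains *every* pair of a predictor and a feature direction, so it needs many more environments than this example has. We must add them without exposing the hedge.

**Construction.** Call $B(\varphi,x)=\varphi\cdot(c-\Sigma x)$, with $\Sigma$ symmetric, a *form*. A base form $B_0$, a finite list $\mathcal D$ of forms and a vector $w_0$ define a model as follows. Let $Z$ be uniform on $\mathcal D\times\{+,-\}$. Given $Z=(D,\pm)$, let $(X,\epsilon_0)$ be centered Gaussian with $\mathrm{Var}(\epsilon_0)=1$ and
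$$\mathbb E[(\varphi\cdot X)(\epsilon_0-x\cdot X)\mid Z]=B_0(\varphi,x)\pm\tfrac1{40}D(\varphi,x). \tag{3}$$
Set $Y=w_0\cdot X+\epsilon_0$. The left side of (3) is $\varphi\cdot g_Z(w_0+x)$. With the values of $Z$ as cells, $\mathcal N(w_0+x)$ thus consists of the $\varphi$ at which $B_0$ and all $D\in\mathcal D$ vanish.

Fix $m\ge2$ and $d=r+m$. Write $X=(A,S)$, $\varphi=(\alpha,p)$ and $x=(\xi,y)$ in $\mathbb R^r\times\mathbb R^m$. For $\tau\in[0,1]$ put
$$u_j=u_j(\tau)=\frac{\tau^{2^{j-1}}}{8j},\qquad b_{j+1}=\frac{j+1}{8j^2},\qquad \delta=u_m^2\le\frac{\tau^{2^m}}{256},$$
so that $b_{j+1}u_{j+1}=u_j^2$. Let $\mathcal D$ consist of
$$\begin{aligned}
F_{ik}&=-\tfrac12(\alpha_i\xi_k+\alpha_k\xi_i) &&(i\le k\le r),\\
G_j&=p_j-\alpha_1y_j-\xi_1p_j &&(j\le m),\\
H_j&=b_{j+1}p_{j+1}-p_jy_j &&(j<m),\\
H_m&=\delta\alpha_1-p_my_m,\\
J&=\delta(p_1-u_1\alpha_1).
\end{aligned} \tag{4}$$
Take $B_0=\sum_iF_{ii}+\frac14G_1+\sum_{j\le m}H_j$ and $w_0=(\mathbf 1,0)$, and call the resulting model $P_\tau$. The forms $H_j$ carry the hedge, while $F_{ik}$ and $G_j$ provide general position.

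**Theorem 1.** *Let $r,m\ge2$. The model $P_0$ satisfies (1) with $X_v=A$, $X_s=S$ and standard Gaussian noise independent of $(X_v,Z)$. Each $\Sigma_z$ has eigenvalues in $[\frac14,\frac74]$ and rational entries with denominators $O(m^2)$. Moreover:*

*(a) GP($r$) holds. Even with unrestricted rank, $w^*$ is the only optimal predictor of the constrained problem.*

*(b) If $\Phi$ ranges over feature masks and $\lambda\ge10^6d^4$, every minimizer of (2) has $w=w^*$.*

*(c) Let $\Phi$ range over linear maps, either of unrestricted rank or of any fixed rank in $\{1,\dots,r\}$. For every $\lambda\ge1$, the spurious coefficients $y$ of every minimizer of (2) satisfy*
$$\|y\|\ \ge\ \tfrac1{16}\,\lambda^{-1/(2^{m+1}-1)}.$$

The proof is in Appendix A.2. Parts (b) and (c) concern the same data and the same penalty. Passing from selecting features to learning them raises the required weight from a polynomial to at least $2^{2^{m+1}-1}$, even for accuracy $1/32$.

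The strongest form of general position, GP(1), restores the asymptotic rate $1/\lambda$, as Section 5 will show. It does not make the required weight manageable.

**Proposition 1.** *For $m\ge2$ there is a model with one invariant and $m$ spurious features that satisfies GP(1) and the covariance bounds of Theorem 1, and in which every minimizer of (2) has $\|y\|\ge1/32$ whenever $0\le\lambda\le2^{2^{m+1}-1}$.*

The proof is in Appendix A.3. One might hope that a different penalty or algorithm avoids the problem. The next result rules this out.

**Theorem 2.** *Let $m\ge2$. In each of the following settings there is a family of models, indexed by $\tau\in[0,1]$, that satisfy (1) and GP($r$) with $d_v=r$:*

*(a) $r\ge2$ and $d=r+m$, where the noise variance may depend on $Z$ as in [2];*

*(b) $r=m+1$ and $d=4m+1$, with Gaussian noise independent of $(X_v,Z)$.*

*For every $n$ and every estimator $\hat w$ based on $n$ independent samples of $(X,Y,Z)$, one of the two models $\tau\in\{0,\ n^{-1/2^{m+1}}\}$ has*
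$$\Pr\Big(\|\hat w-w^*\|\ge\tfrac1{16}\,n^{-1/2^{m+1}}\Big)\ge0.49 .$$

The proof is in Appendix A.4. The model with $\tau=0$ does not depend on $n$, so this is a local minimax bound at a fixed, well-conditioned distribution. Here $Z$ is the true environment index, so ground-truth partitions do not help either.

## 5 Learning Invariance with a Finite Penalty

### 5.1 Sufficient Conditions for Convergence

We now ask whether convergence can be slower still. We also consider adding to ZIN's penalty the term
$$\mathrm{Eq}(w)=\sup_\rho\sum_{k=1}^K\Big(\mathbb E\big[\rho^{(k)}(Z)\big((Y-w\cdot X)^2-R(w)\big)\big]\Big)^2,$$
which asks the inferred environments to have equal risks.

**Theorem 3.** *Assume (1) and GP($r$) with $r\le d_v$. There is a constant $C$, depending only on the model, such that for all $\lambda>0$ every minimizer of (2) satisfies*
$$\|w-w^*\|\le C\lambda^{-1/(2\mu-1)}$$
*in each of the following cases.*

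*(a) The rank is fixed to $r$. Then $\mu=1$ for $r=1$, $\mu=(d-1)2^{d-1}$ for $r=2$, and $\mu=(2d)^d$ for any $r$.*

*(b) The rank is unrestricted, $r=2$, and $w^*$ is the only optimal predictor of the constrained problem. Then $\mu=2^d$.*

*(c) The rank is fixed to $r=2$, $\mathbb E[\epsilon^2\mid Z]$ is constant, and $\mathrm{Pen}$ is replaced by $\mathrm{Pen}+\mathrm{Eq}$. Then $\mu=2(d-1)$.*

**Corollary 1.** *In cases (a) and (c), suppose that $Z$ takes finitely many values, fourth moments are finite, and a bound on $\|w^*\|$ is known. Then some estimator has error $O_P(n^{-1/(2\mu)})$.*

Both are proved in Appendix A.5. General position needs many cells, but ZIN needs only $K=2$, because its adversary can isolate one cell at a time.

### 5.2 Necessity of the Exponents

For $r=2$, Theorem 1 forces $\mu\ge2^{d-2}$ in cases (a) and (b). The value of $\mu$ in (b) is therefore optimal within a factor of $4$, and the value in (a) within a factor of $2(d-1)$. By Theorem 2(a) and Corollary 1, the latter conclusion also holds for arbitrary learners. Moving from degree one to degree two thus turns a parametric problem into one whose exponent is exponentially small.

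The noise variance of $P_0$ is constant. For such models with $r=2$, case (c) improves exponentially on ZIN's worst-case exponent. Theorem 2(b) limits this remedy: when $r$ grows with $d$, no method has a polynomial $\mu$, even with constant noise variance.

## 6 Concluding Remarks

This paper determines how far ZIN's linear guarantee can be made quantitative. General position gives convergence, but the penalty weight and sample size may have to be doubly exponential in the dimension. These are worst-case statements, and our examples use environments that shift several moments together. They show that an efficient guarantee needs a quantitative assumption on *combinations* of features, since a large penalty for every spurious mask is not enough. We leave open the exact worst-case $\mu$ for degree $r\ge3$, which lies between $2^{d-r}$ and $(2d)^d$.

## A Proofs

### A.1 Two Lemmas

Let $\Pi_U$ denote orthogonal projection onto $U$.

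**Lemma 1.** *For every set $C$ of values of $Z$ with positive probability and $\Sigma_C\neq 0$,*
$$\Pr(C)\frac{\|\Pi_Ug_C(w)\|^2}{\|\Sigma_C\|}\ \le\ \mathrm{Pen}(U,w)\ \le\ \mathbb E\,\frac{\|\Pi_Ug_Z(w)\|^2}{\lambda_{\min}(\Sigma_Z)},$$
*where the upper bound assumes $\Sigma_Z\succ0$.*

*Proof.* For $a>0$ we have $\max_{\varphi\in U}(2\varphi\cdot g-a\|\varphi\|^2)=\|\Pi_Ug\|^2/a$. For the lower bound, let $\rho^{(1)}$ be the indicator of $C$ and drop the other terms, which are nonnegative. For the upper bound, move the maximum inside the expectation and use $\sum_k\rho^{(k)}=1$. ∎

Identify a form with the matrix $\begin{pmatrix}\Sigma&c\\c^\top&0\end{pmatrix}$. The next lemma covers $P_\tau$ and its variants in A.3 and A.4. It uses three facts, which can be read off each definition.

- Every listed form has Frobenius norm at most $2$.
- Every listed form differs from its value at $\tau=0$ by at most $2\delta$ in that norm.
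- In the base form, $\Sigma$ is the identity except for $\mathrm{Cov}(A_1,S_1)=\frac14$. The vector $c$ has entries $\frac14,b_2,\dots,b_m$ on $S$, the entry $\delta$ on $A_1$, and zeros elsewhere.

**Lemma 2.** *The covariance matrices specified by (3) have eigenvalues in $[\frac14,\frac74]$, and the base form has $\|c\|\le0.41$. The Kullback–Leibler divergence of the model with parameter $\tau$ from the model with parameter $0$ is at most $\tau^{2^{m+1}}/2048$.*

*Proof.* Since $b_{j+1}\le1/(4j)$, we have $\|c\|^2\le\frac1{16}+\frac{\pi^2}{96}+\delta^2<0.41^2$. Each covariance matrix is therefore within $0.25+0.41+0.05<\frac34$ of the identity in operator norm.

Fix a value of $Z$, and let $M_\tau,M_0$ be the two covariance matrices. Then $\|M_\tau-M_0\|_F\le\sqrt2\,\delta+\delta/20\le2\delta$. The eigenvalues $1+s_i$ of $M_0^{-1/2}M_\tau M_0^{-1/2}$ satisfy $\sum_is_i^2\le64\delta^2\le\frac14$. The Gaussian divergence is thus
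$$\tfrac12\sum_i\big(s_i-\log(1+s_i)\big)\le\tfrac12\sum_is_i^2\le32\delta^2\le\tau^{2^{m+1}}/2048 .$$
The law of $Z$ and the map $(X,\epsilon_0)\mapsto(X,Y)$ do not depend on $\tau$, so the claim follows. ∎

### A.2 Proof of Theorem 1

Steps 1 and 2 treat every $\tau\in[0,1]$. The remaining steps concern $P_0$.

**Step 1: $P_\tau$ satisfies (1).** Let $U_\tau=\{(\alpha,\alpha_1u):\alpha\in\mathbb R^r\}$ and $w_\tau=w_0+(0,u)\in U_\tau$. By substitution, every form in (4) vanishes when $x=(0,u)$ and $\varphi\in U_\tau$. Hence, given $Z$, the variables
$$X_v=(A_1+u\cdot S,\ A_2,\dots,A_r),\qquad \epsilon=\epsilon_0-u\cdot S$$
are uncorrelated, and so independent. Thus (1) holds with $\beta=\mathbf 1$, $X_s=S$ and $w^*=w_\tau$.

**Step 2: $P_\tau$ satisfies GP($r$).** There are $N=r(r+1)+4m+2$ cells, and $d-r+d/r<N\le d^2$. Let $x\ne(0,u)$ and $\varphi\in\mathcal N(w_0+x)$.

Suppose that $\xi_k\ne0$ for some $k$. Then $F_{kk}=0$ gives $\alpha_k=0$, and the other $F$-equations give $\alpha=0$. The equations $H_j=0$ for $j<m$ determine $p$ from $p_1$. So $\dim\mathcal N\le1<r$.

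Suppose instead that $\xi=0$, so that $y\ne u$. The equations $G_j=0$ give $p=\alpha_1y$. Assume $\alpha_1\neq0$. Then $b_{j+1}y_{j+1}=y_j^2$ for $j<m$. If $\tau>0$, the equation $J=0$ gives $y_1=u_1$, and hence $y=u$. If $\tau=0$, the equation $H_m=0$ gives $y_m=0$, and backward induction gives $y=0=u$. Both conclusions are excluded. So $\alpha_1=0$ and $p=0$, and $\dim\mathcal N\le r-1$.

**Step 3: the constrained problem.** If $\mathrm{Pen}(U,w)=0$, Lemma 1 gives $w\in\mathcal N(w)$. So all forms vanish at $\alpha=\mathbf 1+\xi$ and $p=y$. The $H$-equations give $y=0$, and the $F$-equations give $\xi=0$ or $\alpha=0$. Thus $w\in\{w_0,0\}$. Since $R(w_0)=1<1+r=R(0)$, part (a) follows.

**Step 4: masks.** Suppose that a mask selects $S_j$, and let $w$ be any predictor it allows. We find a selected coordinate vector $\varphi$ and a listed form $D$ with $|D(\varphi,x)|\ge1/(8m)$.

- If $j\ge2$, then $H_{j-1}=b_j\ge1/(8m)$ at the coordinate $S_j$.
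- If $j=1$ and $A_1$ is not selected, then $\xi_1=-1$, so $G_1=2$ at the coordinate $S_1$.
- If $j=1$ and $A_1$ is selected, then $G_1=1-\xi_1$ at $S_1$ and $F_{11}=-\xi_1$ at $A_1$. One of these has modulus at least $\frac12$.

By (3), one of the values $z=(D,\pm)$ has $|\varphi\cdot g_z(w)|\ge1/(320m)$. Lemma 1 gives
$$\mathrm{Pen}(U,w)\ge\frac1{2N(320m)^2}>10^{-6}d^{-4}.$$
The objective therefore exceeds $1$, which is its value at the invariant mask with $w=w_0$. A mask without spurious features has risk $1+\|\xi\|^2$. This proves (b).

**Step 5: linear maps.** Take $t\in(0,1]$ with $\lambda t^{2^{m+1}-1}\le1$, and let $u=u(t)$. We evaluate the pair $(U_t,w_t)$ in the model $P_0$. For a smaller prescribed rank, use a subspace of $U_t$ containing $w_t$, which cannot increase the penalty.

For $\varphi\in U_t$ and $x=(0,u)$, the only nonzero listed form is $H_m=-\alpha_1u_m^2$. It occurs in (3) with coefficient at most $41/40$. Lemma 1 gives
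$$\lambda\,\mathrm{Pen}(U_t,w_t)\le4\lambda\big(\tfrac{41}{40}\big)^2u_m^4\le\frac{\lambda t^{2^{m+1}}}{1000}\le\frac t{1000}.$$
The pooled second moments $(c,\Sigma)$ are those of $B_0$, so $R(w_0+x)=1-2c\cdot x+x^\top\Sigma x$. In particular, since $u_m\le u_1$,
$$R(w_t)=1-\frac{u_1}2-2\sum_{j<m}u_j^2+\sum_{j\le m}u_j^2\le1-\frac t{16}.$$
Every minimizer therefore has risk at most $1-0.0615\,t$. On the other hand, $c$ is supported on $S$, so every predictor has risk at least $1-0.82\|y\|$. Hence $\|y\|\ge t/16$. Taking $t=\lambda^{-1/(2^{m+1}-1)}$ proves (c). ∎

### A.3 Proof of Proposition 1

Take $r=1$ and $\tau=0$ in (4), keep the base form, and add to the list
$$L_j=\tfrac1{16}p_j-\tfrac12(p_1y_j+p_jy_1)\qquad(j\le m).$$
These forms vanish when $p=0$, so (1) holds with $X_v=A$. There are $6m+4>2d-1$ cells.

Let $x\ne0$ and $\varphi\in\mathcal N(w_0+x)$. If $\xi=0$, Step 2 gives $\varphi=0$. If $\xi\ne0$, it gives $\alpha=0$, and also $p=0$ unless $p_1\ne0$. Suppose that $p_1\ne0$. Then $L_1=0$ gives $y_1=\frac1{16}$, and the equations $L_j=0$ give $p=16p_1y$. The $H$-equations now force $y=0$, a contradiction. Thus GP(1) holds.

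Since $u_1(\frac12)=\frac1{16}$, each $L_j$ vanishes for $\varphi\in U_{1/2}$ and $x=(0,u(\frac12))$. Step 5 therefore applies with $t=\frac12$ and gives $\|y\|\ge\frac1{32}$. ∎

### A.4 Proof of Theorem 2

For (a) we use the family $P_\tau$, whose properties were checked in Steps 1 and 2 of A.2. For (b) we need a second family.

**Step 1: construction.** Let $r=m+1$ and $X=(A,S,S',S'')\in\mathbb R^r\times(\mathbb R^m)^3$. Write $\varphi=(\alpha,p,p',p'')$ and $x=(\xi,y,y',y'')$, and let $w_0\cdot X=A_1$.

Define $F_{ik}$ as in (4), but for all pairs of coordinates outside $S$. With this convention, define $B_0$ by the same formula as before. The list consists of:

- the forms $F_{ik}$;
- the forms $\tilde H_j=H_j-\frac12b_{j+1}G_{j+1}$ for $j<m$;
- the primed forms
$$\begin{aligned}
G_j'&=p_j'-\alpha_2y_j-\xi_2p_j\quad(j\le m), & H_j'&=b_{j+1}p_{j+1}'-p_j'y_j-y_j'p_j\quad(j<m),\\
J'&=\delta(p_1'-u_1\alpha_2), & H_m'&=\delta\alpha_2-p_m'y_m-y_m'p_m;
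\end{aligned}$$
- the double-primed forms, obtained by replacing $(p',y',\alpha_2,\xi_2)$ with $(p'',y'',\alpha_3,\xi_3)$.

**Step 2: the models satisfy (1) with constant noise variance.** Let $x_\tau=(0,u,0,0)$. The base form and all listed forms vanish at $x=x_\tau$ and $\varphi=(\alpha,\alpha_1u,\alpha_2u,\alpha_3u)$. So (1) holds with $w^*=w_0+x_\tau$, $\epsilon=\epsilon_0-u\cdot S$ and
$$X_v=(A_1+u\cdot S,\ A_2+u\cdot S',\ A_3+u\cdot S'',\ A_4,\dots,A_r).$$
In an environment with form $B$, the variance of $\epsilon$ is $1-B(x_\tau,0)-B(x_\tau,x_\tau)$. We have
$$\tilde H_j(x_\tau,0)+\tilde H_j(x_\tau,x_\tau)=b_{j+1}u_{j+1}-u_j^2=0,$$
and every other listed form vanishes at both arguments. The variance therefore does not depend on $Z$, and $\epsilon$ is Gaussian and independent of $(X_v,Z)$.

**Step 3: general position.** There are more than $2d$ cells. Let $x\ne x_\tau$ and $\varphi\in\mathcal N(w_0+x)$.

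If $x$ has a nonzero coordinate outside $S$, the $F$-equations force $\varphi$ to be supported on $S$. So $\dim\mathcal N\le m=r-1$.

Otherwise $x=(0,y,0,0)$ with $y\ne u$. The primed forms then equal $G_j,H_j,J$ with $(\alpha_1,p)$ replaced by $(\alpha_2,p')$. Step 2 of A.2 gives $\alpha_2=0$ and $p'=0$, and likewise $\alpha_3=0$ and $p''=0$. The equations $\tilde H_j=0$ determine $p$ from $(\alpha_1,p_1)$. So $\dim\mathcal N\le2+(r-3)=r-1$.

**Step 4: testing.** In either family take $\tau=n^{-1/2^{m+1}}$. By Lemma 2 and Pinsker's inequality, the two laws of the sample are within $1/64$ in total variation. The two invariant predictors are at distance $\|u\|\ge\tau/8$, so no estimate is at distance less than $\tau/16$ from both. The two failure probabilities therefore sum to at least $63/64$, and one of them exceeds $0.49$. ∎

### A.5 Proof of Theorem 3 and Corollary 1

We use two published results.

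- *Bézout's inequality* [13]. The multiplicity of an isolated common zero of $d$ polynomials on $\mathbb C^d$ is at most the product of their degrees.
- *Gwoździewicz's bound* [14]. A real polynomial $f$ of degree at most $D$ on $\mathbb R^d$ with an isolated zero at $0$ satisfies $|f(x)|\gtrsim\|x\|^{(D-1)^d+1}$ near $0$.

**Lemma 3.** *Let $f=(f_1,\dots,f_{d-1})$ and $\Delta$ be real polynomials vanishing at $0\in\mathbb R^d$, with the $\nabla f_i(0)$ linearly independent. Let $\gamma$ be the curve $\{f=0\}$ near $0$, and suppose that $\Delta$ is not identically zero on $\gamma$. Then, near $0$,*
$$\|x\|^\mu\lesssim\|f(x)\|+|\Delta(x)|,\qquad \mu=\deg\Delta\cdot\prod_i\deg f_i .$$
*If $\Delta\ge0$ on $\gamma$, then $|\Delta|$ may be replaced by $\max(\Delta,0)$.*

*Proof.* Choose a real linear function $t$ such that $(f,t)$ are local analytic coordinates. In these coordinates,
$$\Delta=at^\nu(1+O(t))+O(\|f\|)$$
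for some $a\ne0$ and $\nu\ge1$. The complex local algebra of $(f,\Delta)$ is $\mathbb C\{t\}/(t^\nu)$. So $0$ is an isolated complex zero of multiplicity $\nu$, and $\nu\le\mu$ by Bézout's inequality.

The expansion gives $|t|^\nu\lesssim\|f\|+|\Delta|$. If $\Delta\ge0$ on $\gamma$, then $at^\nu\ge0$, and the same bound holds with $\max(\Delta,0)$. The claim follows from $\|x\|\lesssim\|f\|+|t|$. ∎

**Step 1: reduction to an error bound.** Write $w=w^*+x$ and $\Gamma(x)=[g_1(w),\dots,g_N(w)]$. Let $s=\|\Pi_U\Gamma(x)\|$. In case (c), add $\sum_k|R_k(w)-R_1(w)|$ to $s$. By Lemma 1, and by isolating one cell in $\mathrm{Eq}$, the penalty is $\gtrsim s^2$.

Any $r$-dimensional subspace of the row space of $\tilde W$ that contains $w^*$ has zero penalty at $w^*$. A minimizer therefore lies in the compact set $\mathcal X=\{x:R(w^*+x)\le R(w^*)\}$, and
$$\lambda s^2\lesssim R(w^*)-R(w)\lesssim\|x\|.$$
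It remains to prove
$$\|x\|^\mu\lesssim s\quad\text{on }\mathcal X. \tag{5}$$

**Step 2: polynomials controlled by $s$.** Let $q_k(x)=w\cdot g_k(w)$, a polynomial of degree at most two that vanishes at $0$. Since $w\in U$, we have $|q_k|\lesssim s$ on bounded sets. Also $\nabla q_k(0)=g_k(2w^*)$. As $2w^*\ne w^*$, GP($r$) shows that these gradients span at least $d-r+1$ dimensions.

If $\dim U=r$, then $\Gamma$ is within $s$ of $(I-\Pi_U)\Gamma$, which has rank at most $d-r$. Every minor of $\Gamma$ of order $d-r+1$ is then $O(s)$ on bounded sets. These minors have degree at most $d-r+1$, and by GP($r$) their only common real zero is $0$. By compactness, in cases (a) and (c) it suffices to prove (5) near $0$, and it then holds on every bounded set.

**Step 3: case (a).** If $r=1$, the gradients of the $q_k$ span $\mathbb R^d$, so $\|x\|\lesssim\max_k|q_k|$ near $0$.

If $r=2$, let $f$ consist of $d-1$ of the $q_k$ with independent gradients. Some minor $\Delta$ of order $d-1$ is not identically zero on $\gamma$. Lemma 3 gives (5) with $\mu=(d-1)2^{d-1}$.

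For general $r$, apply Gwoździewicz's bound to the sum of the squared minors, whose degree is at most $2d$. This gives (5) with $\mu=(2d)^d$.

**Step 4: case (b).** As $C$ ranges over sets of values of $Z$, the polynomials $w\cdot g_C(w)$ span a finite-dimensional space. Refine the partition so that the $q_k$ span this space; refinement preserves GP(2). If all $q_k(x)$ vanish, then $w\cdot g_Z(w)=0$ almost surely, so $(\operatorname{span}w,w)$ has zero penalty. By the uniqueness assumption, $0$ is the only common zero of the $q_k$ in $\mathcal X$. It again suffices to work near $0$.

Choose $f$ as in Step 3. If some $q_k$ is not identically zero on $\gamma$, use it as $\Delta$ in Lemma 3. Otherwise all points of $\gamma$ are feasible. Then $\Delta=R(w^*+x)-R(w^*)$ is positive on $\gamma\setminus\{0\}$ and nonpositive on $\mathcal X$, so the last sentence of Lemma 3 applies. In both cases (5) holds with $\mu=2^d$.

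**Step 5: case (c).** Let $\sigma^2=\mathbb E[\epsilon^2\mid Z]$. Expanding the squares gives $R_k(w)+q_k(x)=\mathbb E[Y^2\mid k]-g_k(0)\cdot w$. Subtracting the same identity at $w^*$ yields
$$R_k(w)-\sigma^2+q_k(x)=-g_k(0)\cdot x .$$
The linear functions $(g_k(0)-g_1(0))\cdot x$ are therefore $O(s)$. By GP(2) at $w=0$, they span at least $d-2$ dimensions.

Let $f$ consist of $d-2$ independent functions of this kind, together with one $q_k$ whose gradient lies outside their span. Such a $q_k$ exists by Step 2. Lemma 3, with a suitable minor as $\Delta$, gives (5) with $\mu=2(d-1)$. This proves Theorem 3.

**Step 6: Corollary 1.** Take the values of $Z$ as cells. Minimize the empirical version of $s$ over rank-$r$ pairs $(U,w)$ that obey the known bound on $\|w\|$. The empirical and population versions differ by $O_P(n^{-1/2})$ uniformly over these pairs, and $s=0$ at an invariant pair. The minimizer thus has $s=O_P(n^{-1/2})$. Since (5) holds on bounded sets, its error is $O_P(n^{-1/(2\mu)})$. ∎
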